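# Attaining the Optimal Trade-off in Privacy, Utility, and Batch Size through a Covariance-Adjusted Sampling Technique (CAST)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private stochastic optimization answers $T$ adaptive gradient queries on $n$ records while evaluating only $m$ records per query. Multistage sampling has been proposed as a way to lower the noise that this requires. We determine the least possible noise over all sampling schemes and all ways of perturbing the answers. In high dimension, with $\epsilon$ fixed, $\delta$ inverse polynomial in $n$, and $n/m\le T\le n^{2-c}/m^2$, the optimal squared noise multiplier is
$$\frac{1+o(1)}{2\log\big(n^2/(m^2T)\big)}.$$
This value does not depend on $\delta$. With ordinary Gaussian noise, Poisson sampling and all data-independent multistage schemes need at least twice the variance, and the ratio grows with $\log(1/\delta)/\log n$. The optimum is attained by CAST, a polynomial-time two-stage procedure that subtracts the batch's own second-moment matrix from the noise covariance. Privacy is required for all data. Vanishing bias is required when the second-moment matrix of the gradients has negligible trace at eigenvalues of order $1/m$. For each query and tolerance, this holds at all but a bounded number of dyadic batch sizes. We show that the condition cannot be dropped.

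**keywords:** differential privacy, DP-SGD, multistage sampling, noise multiplier, privacy amplification, tracing attack.

## 1 Introduction

### 1.1 Background

Differentially private stochastic gradient descent (DP-SGD) samples a batch, sums its clipped gradients, and adds Gaussian noise of scale $\sigma$ (Abadi et al., 2016). Sampling saves gradient evaluations and provides privacy amplification (PA). Small batches nevertheless have a price. At sampling rate $q$, the privacy loss of $T$ steps is governed by $q^2T(e^{1/\sigma^2}-1)$ (Bu et al., 2020), so $\sigma$ cannot shrink in proportion to the batch.

Zhao, Zhou and Liu (2023) asked whether sampling in several stages improves the balance among privacy, utility, and the number of distinct records evaluated. Their multistage sampling technique (MUST) improves the amplification bound on $\epsilon$, while its effect on $\delta$ varies. This leaves a basic question. With both privacy parameters and the number of evaluated records fixed, how small can the noise be, and does a second sampling stage help to get there?

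### 1.2 Related Work

Balle, Barthe and Gaboardi (2018) give general PA bounds for the common sampling schemes. Dong and Özgür (2026) optimize the participation pattern of DP-SGD. Ertan and van Dijk (2026) show that one epoch of $T$ steps cannot be strongly private with $\sigma<1/\sqrt{2\log T}$. The last two works keep the noise Gaussian.

In high dimension, Gaussian noise is asymptotically optimal among additive, data-independent noises (Wei, Bienstock and Polychroniadou, 2026). It is also nearly optimal for unbiased mean estimation (Nikolov and Tang, 2023).

For general algorithms, Blocki et al. (2024) and Menart and Nikolov (2025) bound from below how much data must be read. Their bounds are tight up to logarithmic factors, and the noise multiplier studied here is itself such a factor. Our lower bounds use the tracing attacks of Bun, Ullman and Vadhan (2014) and Dwork et al. (2015). Proposition 7 also uses the duplication idea of Steinke and Ullman (2016).

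Our procedure draws on three earlier ideas. Optimal local randomizers narrow the noise along their single input vector (Bhowmick et al., 2018; Asi, Feldman and Talwar, 2022). Stochastic gradient samplers adjust for the covariance of the minibatch (Ahn, Korattikara and Welling, 2012). Private estimators with data-dependent noise stabilize their input by reweighting it (Kothari, Manurangsi and Velingker, 2022; Brown, Hopkins and Smith, 2023). Our weights are drawn by an exponential mechanism (McSherry and Talwar, 2007).

### 1.3 Our Work and Contributions

Write $\Lambda=\log(n^2/(m^2T))$. Our findings are as follows.

- We introduce CAST. Its release step has one-sided privacy loss about $1/(2\sigma^2)$ on every batch, even at polynomially small failure probability (Theorem 2). For the Gaussian mechanism, $1/(2\sigma^2)$ is only the *mean* privacy loss.
- We prove that $\sigma^2=(1+o(1))/(2\Lambda)$ is attainable and optimal (Theorem 5). The lower bound allows any number of stages, adaptive selection of records, arbitrary noise, and memory across steps.
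- We show that no MUST procedure with Gaussian noise comes within a factor 2 of this variance (Proposition 6). For one epoch with $m=\sqrt n$ and $\delta=n^{-2}$, the factor is asymptotically at least 17.9.
- We identify when $\delta$ must cost noise. CAST has vanishing bias unless the gradient spectrum has non-negligible mass at scale $1/m$. If vanishing bias is demanded on all queries, the variance must grow with $\log(1/\delta)$ (Proposition 7).

## 2 Preliminaries

Logarithms are natural, $a_+=\max(a,0)$, and $\bar\Phi$ is the standard normal tail function. Datasets $X=(x_1,\dots,x_n)$ and $X'$ are neighbors if they differ by substituting one record.

**Definition 1 (private sampler).** In step $t=1,\dots,T$, an analyst submits a query $g_t$ that maps records into the unit ball of $\mathbb R^d$. The query may depend on earlier answers. A *sampler* evaluates $g_t$ on some records and returns an estimate $Y_t$ of $\bar g_t=n^{-1}\sum_i g_t(x_i)$. It sees the data only through these evaluations, and it may choose records adaptively and keep a secret state. It is $(\epsilon,\delta)$-DP if, for every analyst, all neighbors $X,X'$, and every event $O$,
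$$\Pr\nolimits_X[(Y_1,\dots,Y_T)\in O]\le e^\epsilon\Pr\nolimits_{X'}[(Y_1,\dots,Y_T)\in O]+\delta.$$

**Definition 2 (batch size and noise multiplier).** A sampler has *batch size* $m$ if it evaluates at most $m$ distinct records per step. It has *noise multiplier* $\sigma$ if $\mathbb E\|Y_t\|^2\le\sigma^2d/m^2$ for all datasets, queries, and steps.

We fix $\epsilon>0$ and $c\in(0,1)$, and let $n\to\infty$ with
$$m\ge n^c,\qquad \frac nm\le T\le\frac{n^{2-c}}{m^2},\qquad m^2\log n=o(d),\qquad n^{-1/c}\le\delta\le\frac{m}{nd}.\tag{1}$$
Put $q=m/n$, so that $\Lambda=\log(1/(q^2T))\ge c\log n$.

The third condition says that noise dominates each single answer. Definition 2 then agrees asymptotically with the usual noise multiplier of DP-SGD. Some upper limit on $\delta$ is needed: at $\delta=1/n$, one may simply publish the gradients of one random record.

**Definition 3 (resonance).** Let $\tau_1\ge\tau_2\ge\cdots$ be the eigenvalues of $n^{-1}\sum_i g(x_i)g(x_i)^\top$. The *resonance* of $(g,X)$ at batch size $m$ is
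$$\rho_m=\sum_j\min\{m\tau_j^2,\ 1/m\}\in[0,1].$$
A sequence of samplers is *faithful* if, for every sequence $r_n\to0$, the bias $\|\mathbb EY_t-\bar g_t\|$ tends to zero uniformly over datasets, fixed query sequences, and steps with $\rho_m\le r_n$.

Small resonance allows large means and strongly correlated gradients. For example, $\tau_j\le j^{-p}$ with $p>1$ gives $\rho_m=O(m^{1/p-1})$. Resonance also vanishes if $o(m)$ eigenvalues are arbitrary and the rest are $o(1/m)$. No query can resonate at many scales.

**Lemma 1.** For every $(g,X)$, $\sum_{l\ge0}\rho_{2^l}\le3$.

We use four standard facts.

**(F1)** Let $f$ be $C^1$ and let $A_t=A+tD$ be symmetric. In an eigenbasis of $A_t$, with eigenvalues $a_i$, the matrix $\frac{d}{dt}f(A_t)$ has entries $f[a_i,a_j]D_{ij}$, where $f[\cdot,\cdot]$ is the divided difference. If a continuous $f$ is convex or nondecreasing, then so is $A\mapsto\operatorname{tr}f(A)$ (Bhatia, 1997).

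**(F2)** If the $z_j$ are independent standard normals, $\sum_jD_j^2\le f^2$, and $L\ge1$, then $\sum_jD_j(z_j^2-1)\le6fL$ with probability at least $1-2e^{-L}$. This is Lemma 1 of Laurent and Massart (2000), applied separately to the positive and negative coefficients.

**(F3)** If $\nu$ is $\lambda$-strongly log-concave, then every distribution $\pi$ satisfies $\|\mathbb E_\pi w-\mathbb E_\nu w\|^2\le2\,\mathrm{KL}(\pi\|\nu)/\lambda$ (Otto and Villani, 2000).

**(F4)** Let $U$ be convex on $[0,1]^m$ with $0\le U\le B$. The density proportional to $e^{-U}$ can be sampled within total variation $\delta_0$ using $\operatorname{poly}(m,B,\log(1/\delta_0))$ evaluations of $U$ and arithmetic operations (Lovász and Vempala, 2006).

## 3 CAST and Its PA Effect

Consider one unit gradient, and rescale so that the noise has variance about 1 and the gradient has length $\mu=1/\sigma$. Along that gradient, DP-SGD outputs $N(\mu,1)$ if the record is sampled and $N(0,1)$ otherwise. The likelihood ratio is unbounded, and its second moment is $e^{\mu^2}$.

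Suppose instead that the record also *removes* one unit of variance in its own direction. For every $v>0$, completing the square gives
$$\sup\frac{dN(\mu,v)}{dN(0,1+v)}=\sqrt{1+1/v}\ e^{\mu^2/2}.\tag{2}$$
The ratio is now bounded, and the exponent is halved.

For a batch, this suggests the covariance $(1+v)I-A$ with $A=\sum_i g_ig_i^\top$. That works while the eigenvalues of $A$ are at most 1. Very large eigenvalues are harmless, because there are few of them and extra noise in their directions is cheap. The difficulty lies with intermediate eigenvalues. The second stage of CAST reweights the batch to suppress records that would increase them.

### 3.1 The 2-stage CAST procedure

The parameters are $\eta\in(0,1/10]$, $k\ge1$, and $\mu>0$. Set
$$\kappa=\frac{\eta^2}{300k},\qquad K=\kappa^{-4},\qquad J=\frac{k+2}{\eta\kappa^2},\qquad\lambda=\eta\mu^2.$$

Let $u(0)=1+3\eta$. Let $u'$ equal $-1$ on $[0,1+\eta]$, rise linearly to $0$ on $[1+\eta,1+3\eta]$, and vanish afterwards. Then $u\ge\eta$. The noise covariance is given by the function
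$$\psi(a)=u(a)+\kappa a.$$
The penalty on intermediate eigenvalues is $F(A)=\operatorname{tr}\varphi(A)$, where $\varphi(0)=0$ and
$$\varphi'(a)=\begin{cases}\min\{1,(a-1)_+/\eta\},&a\le K,\\ \big(1-J^{-1}\log(a/K)\big)_+,&a>K.\end{cases}$$

Finally, let $H(w)=w\log w-w+1$. Let $\bar w$ be the mean of the density proportional to $e^{-\lambda H(w)}$ on $[0,1]$. Then $\bar w\ge1/2$, and $\bar w\to1$ as $\lambda\to\infty$.

**Definition 4 (CAST).** Put $m_0=m-m^{2/3}$. Answer each query $g$ as follows, using fresh randomness.

1. *Stage I.* Include each record in $S$ independently with probability $m_0/n$. If $|S|>m$, return $0$. Otherwise evaluate $g_i=g(x_i)$ for $i\in S$.
2. *Stage II.* With $A_w=\sum_{i\in S}w_ig_ig_i^\top$, draw weights $w\in[0,1]^S$ from the density
$$\pi_S(w)\propto\exp\Big\{-\lambda\Big(\sum_{i\in S}H(w_i)+JF(A_w)\Big)\Big\}.$$
3. *Release.* Draw $Z\sim N(0,I_d)$ and return $\mathcal M(S)/(m_0\bar w)$, where
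$$\mathcal M(S)=\sum_{i\in S}w_ig_i+\mu^{-1}\psi(A_w)^{1/2}Z.$$

The weights play the role of the second-stage multiplicities in MUST. Here they depend on the batch, and the noise depends on them.

### 3.2 PA via CAST

The mechanism $\mathcal M$ is defined for any finite collection of vectors in the unit ball. Write $S+g$ for $S$ with one more vector. All proofs are in the Supplementary Materials.

**Theorem 2 (privacy of one release).** For every $\eta$ and $k$ there is $\mu_0$ with the following property. For $\mu\ge\mu_0$, every dimension, every $S$ and $g$, and every event $O$,
$$\Pr[\mathcal M(S+g)\in O]\le e^{(1/2+3\eta)\mu^2}\Pr[\mathcal M(S)\in O]+e^{-k\mu^2}.$$

At the same failure probability, the Gaussian mechanism needs the exponent $(1/2+\sqrt{2k}+o(1))\mu^2$. Theorem 2 is one-sided, and Stage I supplies the other direction.

### 3.3 $T$-fold privacy composition

**Lemma 3.** Suppose a mechanism satisfies
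$$\Pr[\mathcal M(S+g)\in O]\le\Gamma\Pr[\mathcal M(S)\in O]+\delta_0$$
for all $S,g,O$, where $\Gamma\ge1$. Let $\alpha=1+\log(6/\delta)/\epsilon$, and suppose that $q\le1/2$, $qT\ge1$, and $8\alpha^2q^2T\Gamma\le1$. Then $T$ adaptive applications to independent Poisson samples of rate at most $q$ are $\big(\epsilon,\ \delta/2+(1+e^\epsilon)T\delta_0\big)$-DP.

### 3.4 Bias and computation

The penalty $F$ is not convex. Its slope decreases slowly enough, however, for the entropy term to compensate.

**Proposition 4.**

(a) The density $\pi_S$ is log-concave for every batch.

(b) Without the rule for $|S|>m$, CAST has bias at most $C\rho_m^{1/4}$ for $m\ge8$. The constant $C$ depends only on $\eta$ and $k$.

Both $F(A_w)$ and $\psi(A_w)^{1/2}Z$ can be computed through the Gram matrix of the batch. By (F4), a step takes $O(m^2d)+\operatorname{poly}(m,\log n)$ arithmetic operations at the parameters used below.

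## 4 The Optimal Trade-off

### 4.1 Optimality among all samplers

**Theorem 5 (optimal noise multiplier).** Assume (1).

(a) For every $\gamma>0$ and all large $n$, CAST with suitable parameters is a polynomial-time $(\epsilon,\delta)$-DP sampler with batch size $m$ and
$$\sigma^2\le\frac{1+\gamma}{2\Lambda}.$$
On every query, its bias conditional on the past is at most $C\rho_m^{1/4}+\delta$, where $C$ does not depend on $n$. In particular, it is faithful.

(b) Every faithful $(\epsilon,\delta)$-DP sampler with batch size $m$ has
$$\sigma^2\ge\frac{1-o(1)}{2\Lambda}.$$

For one epoch, $\Lambda=\log T$. The threshold that Ertan and van Dijk found for Gaussian noise therefore binds every faithful sampler. CAST reaches it with polynomially small $\delta$.

### 4.2 Comparison with MUST and Poisson sampling

Call a procedure *oblivious Gaussian* if it returns
$$Y_t=\sum_iW_{t,i}\,g_t(x_i)+(\sigma/m)Z_t,$$
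where the $Z_t$ are independent standard normal vectors. The weight vectors $W_t\in[0,1]^n$ are i.i.d. and independent of the data and the noise. They satisfy $\mathbb EW_{t,i}=1/n$ and have at most $m$ nonzero entries on average. This class includes Poisson sampling, sampling with and without replacement, and MUST with any number of stages, redrawn at each step.

**Proposition 6.** Under (1), every $(\epsilon,\delta)$-DP oblivious Gaussian procedure has
$$\sigma^2\ge(1-o(1))\max\left\{\frac1\Lambda,\ \frac1{2\big(\sqrt{\log(T/\delta)}-\sqrt{\log(qT/\delta)}\big)^2}\right\}.$$

**Table 1.** Limiting values of $\sigma^2\log n$ for $m=n^{1/2}$, $d=n^{5/4}$, and $\delta=n^{-2}$, computed from Theorem 5 and Proposition 6.

| Epochs $qT$ | $1$ | $n^{0.25}$ | $n^{0.4}$ | $n^{0.46}$ |
|---|---|---|---|---|
| Poisson or MUST, at least | 17.9 | 19.9 | 21.1 | 25 |
| CAST (optimal) | 1 | 2 | 5 | 12.5 |

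### 4.3 Resonant queries

**Proposition 7.** There is an absolute constant $c_0>0$ with the following property. Assume (1), and suppose that $\delta\le n^{-2j}$ and $d\le n^{j-1}$ for a fixed integer $j$. If an $(\epsilon,\delta)$-DP sampler with batch size $m$ has bias $o(1)$ on *all* queries, then $\sigma^2\ge c_0j/\log n$ for large $n$.

For given exponents of $m$, $T$, and $d$, this exceeds $1/(2\Lambda)$ once $j$ is large. Theorem 5(a) therefore cannot hold with vanishing bias on every query.

## 5 Discussion

Multistage sampling can improve the trade-off among privacy, utility, and the number of evaluated records. Data-independent stages followed by Gaussian noise stay at least a factor 2 from the optimal variance. Two stages reach the optimum when the second stage and the noise both respond to the batch's spectrum. Further stages cannot improve its leading term.

The results are asymptotic. Our constants are very large, so we make no claim of a gain at present training sizes. We measure computation by evaluated records, and CAST uses more arithmetic per record than DP-SGD. We also measure noise step by step, so Theorem 5(b) does not limit the gains that correlated noise can give for sums across steps.

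Three questions remain: the optimal constant on resonant queries, a version with moderate constants and nearly linear arithmetic, and the exact optimum at a fixed value of $\sigma$.

# Supplementary Materials

## S1 Proof of Lemma 1

An eigenvalue $\tau>0$ contributes $\tau\min\{m\tau,1/(m\tau)\}$ to $\rho_m$. Let $x$ be the member of $\{2^l\tau:l\in\mathbb Z\}$ that lies in $(1/2,1]$. Summing the minimum over all $m=2^l$ gives $2x+1/x\le3$. Since $\sum_j\tau_j\le1$, the lemma follows. ∎

## S2 Proof of Theorem 2

Fix weights $w$ on $S$ and a weight $w_0$ on $g$. Put
$$A=A_w,\qquad h=\sqrt{w_0}\,g,\qquad s=\mu\sqrt{w_0},\qquad A_t=A+thh^\top.$$
After a common translation and rescaling, the outputs without and with $g$ have laws
$$Q=N(0,\psi(A)),\qquad P=N(sh,\psi(A_1)).$$
By (F1), the increase in the penalty is
$$\Delta=F(A_1)-F(A)=\int_0^1h^\top\varphi'(A_t)h\,dt\in[0,w_0].\tag{3}$$
Steps 1–3 compare $P$ and $Q$ when $\Delta\le\kappa^2$. Step 4 shows that Stage II almost always produces this case.

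**Step 1: the covariance changes by nearly rank one.** Let $r=(I+\kappa^2A)^{-1}h$, so that $\|r\|\le1$. We claim that
$$u(A_1)=u(A)-rr^\top+E,\qquad\|E\|_F\le5\kappa.\tag{4}$$

For each $t$, split $h=h_L+h_W+h_H$ along the eigenspaces of $A_t$ with eigenvalues in $[0,1+\eta)$, $[1+\eta,K]$, and $(K,\infty)$. Since $\varphi'=1$ on the middle interval, (3) gives $\int\|h_W\|^2dt\le\kappa^2$. Hence $\int\|h_W\|\,dt\le\kappa$.

The divided difference $u[a,b]$ always has absolute value at most 1. It equals $-1$ if both arguments are in the first interval, and $0$ if both are in the third. It has absolute value at most $2/K$ if one is in the first and the other in the third. By (F1),
$$\Big\|\tfrac d{dt}u(A_t)+h_Lh_L^\top\Big\|_F\le2\|h_W\|+2\kappa^4.$$

Let $r_t=(I+\kappa^2A_t)^{-1}h$. The factor $(1+\kappa^2a)^{-1}$ is within $2\kappa^2$ of 1 on the first interval, and at most $\kappa^2$ on the third. Thus $\|r_t-h_L\|\le\|h_W\|+2\kappa^2$. The Sherman–Morrison formula gives $r_t=r/(1+t\kappa^2h^\top r)$, so $\|r_t-r\|\le\kappa^2$. It follows that
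$$\|h_Lh_L^\top-rr^\top\|_F\le2\|h_W\|+6\kappa^2.$$
Adding the two bounds and integrating over $t$ gives $\|E\|_F\le4\kappa+6\kappa^2+2\kappa^4\le5\kappa$.

**Step 2: the rank-one part has a bounded likelihood ratio.** Let $\Sigma=\psi(A)-rr^\top$. By (4), $u\ge\eta$, and $5\kappa\le\eta/2$,
$$\Sigma=u(A_1)-E+\kappa A\succeq(\eta/2)I+\kappa A.\tag{5}$$

Put $Q_1=N(sr,\Sigma)$. Take $V\sim N(0,\Sigma-(\eta/2)rr^\top)$, which is well defined by (5), and an independent scalar $\zeta$. Then $V+\zeta r$ has law $Q$ when $\zeta\sim N(0,1+\eta/2)$. It has law $Q_1$ when $\zeta\sim N(s,\eta/2)$. Since $s\le\mu$, equation (2) gives
$$Q_1(O)\le\sqrt{1+2/\eta}\ e^{\mu^2/2}Q(O).\tag{6}$$

**Step 3: the remainder is small.** The covariance of $P$ is $\Sigma+E+\kappa hh^\top$. Choose affine coordinates in which $Q_1=N(0,I)$ and $P=N(b,I+D)$, with $D$ diagonal. By (4) and (5),
$$f:=\|D\|_F\le12\kappa/\eta\le1/2.$$
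Also $h-r=\kappa^2A(I+\kappa^2A)^{-1}h$, so (5) gives
$$\|b\|^2\le\mu^2\sup_{a>0}\frac{\kappa^4a^2}{(1+\kappa^2a)^2\,\kappa a}=\frac{\kappa\mu^2}{4}.$$

Under $P$, write the output as $b+(I+D)^{1/2}z$ with $z$ standard normal. Then
$$\log\frac{dP}{dQ_1}=\frac12\sum_j\big(D_jz_j^2-\log(1+D_j)\big)+\langle b,(I+D)^{1/2}z\rangle+\frac{\|b\|^2}2.$$
Take $L=2k\mu^2$. We use $x-\log(1+x)\le x^2$ for $|x|\le1/2$, together with (F2) and the Gaussian tail bound. Except with probability $3e^{-L}$, the log ratio is at most
$$4fL+\|b\|\sqrt{3L}+\frac{\|b\|^2}2\le\Big(\frac{96k\kappa}{\eta}+\sqrt{\frac{3k\kappa}{2}}+\frac\kappa8\Big)\mu^2\le\eta\mu^2.$$
Combining this with (6), whenever $\Delta\le\kappa^2$ we have
$$P(O)\le\sqrt{1+2/\eta}\ e^{(1/2+\eta)\mu^2}Q(O)+3e^{-2k\mu^2}.\tag{7}$$

**Step 4: averaging over the weights.** By definition,
$$\pi_{S+g}(w,w_0)=\mathcal Z^{-1}\pi_S(w)\,e^{-\lambda H(w_0)-\lambda J\Delta}$$
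for a normalizing constant $\mathcal Z$. Since $0\le H\le1$ and $\Delta\le w_0$, we have
$$\mathcal Z\ge e^{-\lambda}\int_0^1e^{-\lambda Jw_0}dw_0\ge\frac{e^{-\lambda}}{2\lambda J}$$
once $\lambda J\ge1$. Therefore
$$\pi_{S+g}(w,w_0)\le2\lambda Je^{\lambda-\lambda J\Delta}\,\pi_S(w).\tag{8}$$

Because $\lambda J\kappa^2=(k+2)\mu^2$, the event $\Delta>\kappa^2$ has probability at most $2\lambda Je^{-(k+1)\mu^2}$. Integrate (7) over the complementary event, and apply (8) with $\Delta\ge0$ to the first term. This yields
$$\Pr[\mathcal M(S+g)\in O]\le2\lambda J\sqrt{1+2/\eta}\ e^{(1/2+2\eta)\mu^2}\Pr[\mathcal M(S)\in O]+3e^{-2k\mu^2}+2\lambda Je^{-(k+1)\mu^2}.$$
For $\mu$ large in terms of $\eta$ and $k$, this implies the theorem. ∎

## S3 Proof of Lemma 3

Fix neighboring datasets and a history of answers. Let $q_0\le q$ be the sampling rate. Let $P_0$ be the law of the next answer given that the differing record is not sampled. Let $P_1$ and $P_1'$ be its laws under the two datasets given that the record is sampled.

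Averaging the hypothesis over $S$ gives $P_1(O)\le\Gamma P_0(O)+\delta_0$, and likewise for $P_1'$. Remove the mass above $\Gamma P_0$ and redistribute it according to $P_0$. This changes each law by at most $\delta_0$ in total variation. The modified laws have densities $R,R'\le2\Gamma$ relative to $P_0$.

The likelihood ratio of a modified step is $1+D$, where
$$D=\frac{q_0(R-R')}{1-q_0+q_0R'}.$$
Under the second dataset, $\mathbb ED=0$ and $|D|\le4q\Gamma$. Moreover,
$$\mathbb ED^2\le2q^2\,\mathbb E_{P_0}(R^2+R'^2)\le8q^2\Gamma.$$
The hypotheses give $\alpha|D|\le1$, so
$$\mathbb E(1+D)^\alpha\le\mathbb Ee^{\alpha D}\le1+8\alpha^2q^2\Gamma.$$

This bound holds for every history. The likelihood ratio of the whole modified transcript therefore has $\alpha$-th moment at most $e$ under the second dataset. Under the first dataset, it exceeds $e^\epsilon$ with probability at most $e\cdot e^{-(\alpha-1)\epsilon}\le\delta/2$. Undoing the modifications adds at most $(1+e^\epsilon)T\delta_0$. ∎

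## S4 Proof of Proposition 4

**(a)** The function $J\varphi'(a)+\log a$ is nondecreasing. By (F1), $JF(A_w)+\operatorname{tr}(A_w\log A_w)$ is convex in $w$. It remains to show that $\sum_iH(w_i)-\operatorname{tr}(A_w\log A_w)$ is convex.

Work on the span of the $g_i$, at an interior point $w$, and in the direction $(w_iy_i)_i$. Put $R_s=(A_w+sI)^{-1}$. The derivative of $\log A_w$ in a matrix direction $D$ is $\int_0^\infty R_sDR_s\,ds$. Hence the second derivative of $\operatorname{tr}(A_w\log A_w)$ is
$$\int_0^\infty\sum_{i,j}w_iw_jy_iy_j(g_i^\top R_sg_j)^2\,ds\ \le\ \sum_iw_iy_i^2\int_0^\infty g_i^\top R_sA_wR_sg_i\,ds\ =\ \sum_iw_iy_i^2\|g_i\|^2.$$
The inequality uses $y_iy_j\le(y_i^2+y_j^2)/2$. The second derivative of $\sum_iH(w_i)$ is $\sum_iw_iy_i^2$, which is at least as large.

**(b)** Let $A_S=\sum_{i\in S}g_ig_i^\top$. Let $\nu$ be the product density proportional to $\exp(-\lambda\sum_iH(w_i))$, which is $\lambda$-strongly log-concave on the cube. Since $0\le F(A_w)\le F(A_S)$, we have $\mathrm{KL}(\pi_S\|\nu)\le\lambda JF(A_S)$. By (F3),
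$$\sum_{i\in S}\big(\mathbb E[w_i\mid S]-\bar w\big)^2\le2JF(A_S).$$
If all weights equaled $\bar w$, the answer would be unbiased. By Cauchy–Schwarz, the bias is therefore at most
$$\frac{\sqrt{2Jm_0\,\mathbb EF(A_S)}}{m_0\bar w}.\tag{9}$$

Let $\Pi$ project onto the eigenvectors in Definition 3 with $\tau_j\le1/m$. Its range has codimension at most $m\rho_m$. Let $G$ be the Gram matrix of $(\Pi g_i)_{i\in S}$, and let $G^\circ$ be its off-diagonal part.

We have $\varphi(a)\le\min\{(a-1)_+,Ke^J\}$ and $G-I\preceq G^\circ$. Eigenvalue interlacing then gives
$$F(A_S)\le Ke^Jm\rho_m+\operatorname{tr}(G-I)_+\le Ke^Jm\rho_m+\sqrt{|S|}\,\|G^\circ\|_F.$$
Also,
$$\mathbb E\|G^\circ\|_F^2\le q^2\sum_{i,j=1}^n\langle\Pi g_i,\Pi g_j\rangle^2=m^2\sum_{\tau_j\le1/m}\tau_j^2\le m\rho_m.$$
Thus $\mathbb EF(A_S)\le2Ke^Jm\sqrt{\rho_m}$. Substitute this in (9), using $m_0\ge m/2$ and $\bar w\ge1/2$. ∎

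## S5 Proof of Theorem 5

**(a)** Take
$$\mu^2=\frac{2\Lambda}{1+8\eta},\qquad\delta_0=\frac{\delta}{20(1+e^\epsilon)T}.$$
By (1), some constant $k$ satisfies $e^{-k\mu^2}\le\delta_0$ for all large $n$. Theorem 2 gives the hypothesis of Lemma 3 with $\Gamma=e^{(1/2+3\eta)\mu^2}$. The quantity
$$q^2T\Gamma=e^{-2\eta\Lambda/(1+8\eta)}$$
is polynomially small, while $\alpha=O(\log n)$. Hence Lemma 3 applies.

The event $|S|>m$ has probability $e^{-\Omega(m^{1/3})}\le\delta_0$. By Proposition 4(a) and (F4), Stage II can be sampled within total variation $\delta_0$ in polynomial time. The total additive privacy parameter is at most $\delta/2+3(1+e^\epsilon)T\delta_0\le\delta$. These two approximations change the mean answer by at most $\delta$, so Proposition 4(b) gives the bias bound.

Finally, $\operatorname{tr}\psi(A_w)\le(1+3\eta)d+m$ for all weights. Therefore
$$\mathbb E\|Y_t\|^2\le\frac{m^2+\mu^{-2}\big((1+3\eta)d+m\big)}{(m_0\bar w)^2}=\frac{(1+3\eta)(1+8\eta)+o(1)}{2\Lambda}\cdot\frac d{m^2}.$$
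Choose $\eta$ small in terms of $\gamma$.

**(b)** We may assume $\sigma\le1$. Fix a small $\omega>0$ and put $\beta^2=1-2\omega^2$. Draw independent vectors
$$\theta_t\sim N(0,\omega^2I/d),\qquad\xi_{t,i}\sim N(0,\beta^2I/d).$$
Record $i$ is $(\theta_t+\xi_{t,i})_{t\le T}$. Query $t$ returns its $t$-th block, clipped to the unit ball. Let $S_t$ be the set of records evaluated in step $t$, and define the scores
$$z_{t,i}=\frac{\sqrt d}{\beta}\Big\langle\frac{Y_t}{\|Y_t\|},\ \xi_{t,i}\Big\rangle.$$
If $Y_t=0$, use a fixed unit vector in place of $Y_t/\|Y_t\|$.

**Step 1: accuracy forces large scores.** Except with probability $e^{-n^{\Omega(1)}}$, no clipping occurs and $\|n^{-1}\sum_i\xi_{t,i}\xi_{t,i}^\top\|=O(1/n+1/d)$. Restricting to $\theta_t^\perp$ gives the same bound for $\tau_2$. Hence $\rho_m\le1/m+m\tau_2=o(1)$. Faithfulness gives, uniformly in $t$,
$$\mathbb E\langle Y_t,\theta_t\rangle=\omega^2+o(1).$$
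The exceptional event is negligible because $\mathbb E[\|Y_t\|^2\mid X]$ is polynomially bounded.

The centered Gaussian vector $\theta_t/\omega^2-\sum_i\xi_{t,i}/\beta^2$ is uncorrelated with every record. It is therefore independent of $Y_t$, and so
$$\sum_i\mathbb E\langle Y_t,\xi_{t,i}\rangle=\beta^2+o(1).$$
Whether $i\notin S_t$, and the value of $Y_t$ on that event, do not depend on $\xi_{t,i}$. Unevaluated records thus contribute zero to this sum. Cauchy–Schwarz and Definition 2 give, for every $t$,
$$\Big\|\sum_{i\in S_t}(z_{t,i})_+\Big\|_{L^2}\ge(\beta-o(1))\frac m\sigma.\tag{10}$$

**Step 2: privacy forbids large scores.** Let $\mathbb E_0$ refer to the run in which record $i$ is replaced by zero. In that run, $z_{1,i},\dots,z_{T,i}$ are independent standard normals. For any function $B$ of these scores with values in $[0,B_{\max}]$, privacy gives
$$\mathbb EB\le e^\epsilon\mathbb E_0B+\delta B_{\max}.\tag{11}$$

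Put $z^*=2\sqrt{\log n}$. We have $z_{t,i}^2\le d\|\xi_{t,i}\|^2/\beta^2$, so values of $z_{t,i}^2$ above $4d$ contribute an exponentially small expectation. Apply (11) to $\min\{z_{t,i}^2,4d\}\mathbf 1\{z_{t,i}>z^*\}$ and sum over $i$. Since $|S_t|\le m$ and $nd\delta\le m$,
$$\mathbb E\Big(\sum_{i\in S_t}z_{t,i}\mathbf 1\{z_{t,i}>z^*\}\Big)^2\le m\big(4nd\delta+o(1)\big)\le5m^2.\tag{12}$$

Next put $p=\bar\Phi(\sqrt{2\Lambda})$, so that $p=o(q^2T)$. Let $I_{t,i}=\mathbf 1\{z_{t,i}>\sqrt{2\Lambda}\}$. Applying (11) to $(\sum_tI_{t,i}-Tp)_+$ gives
$$\sum_t\mathbb EI_{t,i}\le Tp+e^\epsilon\sqrt{Tp}+T\delta.$$
By the independence noted in Step 1, $\mathbb E[I_{t,i};\,i\notin S_t]=p\Pr[i\notin S_t]$. Subtract these terms and sum over $i$. With $N_t=\sum_{i\in S_t}I_{t,i}$, we get
$$\frac1{mT}\sum_t\mathbb EN_t\le p+e^\epsilon\sqrt{\frac p{q^2T}}+\frac\delta q=o(1).$$
Some step $t$ therefore has $\mathbb EN_t^2\le m\,\mathbb EN_t=o(m^2)$.

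**Step 3: conclusion.** At that step, split the scores at $\sqrt{2\Lambda}$ and at $z^*$. By (12), the left side of (10) is at most
$$m\sqrt{2\Lambda}+z^*\cdot o(m)+\sqrt5\,m=(1+o(1))\,m\sqrt{2\Lambda}.$$
Hence $\sigma^2\ge(\beta^2-o(1))/(2\Lambda)$. Let $\omega\to0$. ∎

## S6 Proof of Proposition 6

Put $\mu=1/\sigma$. We may assume $\mu=\Theta(\sqrt{\log n})$. Smaller values satisfy the claim, and larger ones can be reduced by adding noise.

Some record $i$ has $\Pr[W_{t,i}>0]\le q$. Let all other gradients be zero, and compare the cases in which its gradient is zero or a fixed unit vector. In that direction, the rescaled answers are i.i.d. copies of $Z$ or of $Z+V$. Here $Z$ is standard normal, $V=m\mu W_{t,i}$, and $\mathbb EV=q\mu$.

Privacy of one step gives
$$\tfrac12\Pr[V>z^*]\le e^\epsilon\bar\Phi(z^*)+\delta=o(1/n),\qquad z^*=2\sqrt{\log n}.$$
Since $V\le m\mu$, it follows that $\mathbb E[V;V>z^*]=o(q\mu)$. Fix $\gamma\in(0,1)$ and put $\mu'=(1-\gamma)\mu$. Then
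$$q\mu\le q\mu'+z^*\Pr[V\ge\mu']+o(q\mu),$$
so $\Pr[V\ge\mu']=\Omega(q)$.

First, test whether any answer exceeds $z=\sqrt{2\log(T/\delta)}$. This has probability at most $\delta$ when the gradient is zero. Privacy therefore forces $qT\,\bar\Phi(z-\mu')=O(\delta)$, which gives
$$\mu'\le(1+o(1))\sqrt2\Big(\sqrt{\log(T/\delta)}-\sqrt{\log(qT/\delta)}\Big).\tag{13}$$
Because $qT/\delta\ge1/q$, this also gives $\mu'^2\le\frac12\log(1/q)$ for large $n$.

Second, count the answers above $2\mu'$. The count is binomial in both cases, with success probabilities $p_0$ and $p_1$ satisfying
$$p_0\le e^{-2\mu'^2},\qquad p_1-p_0\ge qe^{-\mu'^2/2}n^{-o(1)}.$$
Privacy rules out a test whose two errors both vanish. By Chebyshev's inequality, $T(p_1-p_0)^2=O(p_1)$.

If $p_1\le2p_0$, this gives $\mu'^2\le(1+o(1))\Lambda$. Otherwise $T(p_1-p_0)=O(1)$, so $\log(qT)\le\mu'^2/2+o(\log n)$. In that case,
$$\Lambda=\log(1/q)-\log(qT)\ge(3/4-o(1))\log(1/q)\ge\mu'^2.$$
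In both cases $\mu'^2\le(1+o(1))\Lambda$. Combine this with (13) and let $\gamma\to0$. ∎

## S7 Proof of Proposition 7

We use one step, with answer $Y$ and evaluated set $S$, and we may assume $\sigma\le1$. Let $N=\lceil8m/j\rceil$. Give each record an independent uniform label $a(i)\in\{1,\dots,N\}$, and put
$$x_i=\theta+v_{a(i)}+\xi_i.$$
The vectors $\theta$, $v_a$, and $\xi_i$ are independent with law $N(0,I/(4d))$. The query clips a record to the unit ball. Call a label *crowded* if more than $j$ evaluated records carry it. Write $z(v)=2\sqrt d\,\langle Y,v\rangle/\|Y\|$, with the same convention as before when $Y=0$.

Given the labels, the vectors $\theta-\sum_av_a$ and $v_a-\sum_{i:a(i)=a}\xi_i$ are each independent of the dataset. As in Step 1 of the proof of Theorem 5(b),
$$\frac14+o(1)=\mathbb E\langle Y,\theta\rangle=\mathbb E\Big[\sum_{a\text{ not crowded}}\langle Y,v_a\rangle+\sum_{i\in S:\ a(i)\text{ crowded}}\langle Y,\xi_i\rangle\Big].$$
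By Cauchy–Schwarz,
$$\Big(\frac12-o(1)\Big)\frac m\sigma\le\Big\|\sum_{a\text{ not crowded}}z(v_a)_+\Big\|_{L^2}+\Big\|\sum_{i\in S:\ a(i)\text{ crowded}}z(\xi_i)_+\Big\|_{L^2}.\tag{14}$$

For the first term, condition on the labels and fix $a$. For a set $I$ of at most $j$ records with label $a$, let $X^I$ be the dataset in which all other records with that label are replaced by zero. If the run on $X$ evaluates exactly $I$ from this label, then the run on $X^I$ with the same random coins is identical.

The dataset $X^I$ differs from $X^\emptyset$ in at most $j$ records, and $X^\emptyset$ is independent of $v_a$. Group privacy and a union bound over $I$ give
$$\Pr\big[a\text{ not crowded},\ z(v_a)>2\sqrt{j\log n}\big]\le(n+1)^je^{j\epsilon}(n^{-2j}+j\delta)=O(n^{-j}).$$
Since $z(v_a)^2\le4d\|v_a\|^2$ and $d\le n^{j-1}$, this event contributes $o(1)$ to $\mathbb Ez(v_a)^2$. The first term in (14) is therefore at most $N(2\sqrt{j\log n}+1)$.

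For the second term, the labels of successively evaluated records are independent and uniform, however the records are chosen. Extend this sequence to $m$ labels. The number $B$ of evaluated records with crowded labels satisfies
$$\mathbb EB^2\le m\,\mathbb EB\le m^2\Pr[\mathrm{Bin}(m,1/N)\ge j]\le m^2(e/8)^j\le m^22^{-j}.$$
The proof of (12) applies unchanged to the scores $z(\xi_i)$. The second term in (14) is thus at most $2m\,2^{-j/2}\sqrt{\log n}+\sqrt5\,m$.

For large $n$, the right side of (14) is at most an absolute constant times $m\sqrt{(\log n)/j}$. This gives $\sigma^2\ge c_0j/\log n$. ∎
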